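# Approximation Benefits of Overparameterized Policy Gradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

With state aggregation, every stationary point of the policy gradient objective has per-period regret of the order of the approximation error $\epsilon$, whatever the effective horizon $H$. This paper determines what such a guarantee costs when values are approximated by $d$ arbitrary linear features. Among smooth policy classes with $d^\alpha$ parameters, neural networks included, the best regret that can be guaranteed at stationary points is $\Theta(\epsilon(\kappa H)^{1/(k+1)})$ for large $d$. Here $k$ is the odd integer with $k<\alpha<k+2$, and $\kappa$ is the usual distribution mismatch coefficient. Extra policy parameters therefore buy robustness even though $\epsilon$ is unchanged, and $d^{\Theta(\log \kappa H)}$ of them are necessary and sufficient for regret $O(\epsilon)$. The objective includes a small log-barrier bonus. Without it, every compact smooth class of polynomial size has suboptimal stationary points, even when $\epsilon=0$.

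## 1 Introduction

A common argument for policy gradient methods is that optimizing the decision objective itself protects against approximation error. Russo (2020) proved this for state aggregation. If state-action values vary by at most $\epsilon_\phi$ within each segment of a partition, every stationary point has per-period regret at most $2\epsilon_\phi$. Approximate policy iteration can lose a further factor of $H=1/(1-\gamma)$. That paper ends by asking how far the guarantee extends beyond state aggregation. It notes that linear models are rigid, since a change aimed at one state disturbs distant ones, and that neural networks have features of both kinds of model.

This paper answers the question for linear value approximation. Suppose state-action values are within $\epsilon$ of the span of $d$ given features. A designer may pick any smooth policy class, and is judged by its worst stationary point. We find the best achievable guarantee, up to numerical constants, as a function of the number of policy parameters. For large $d$ it is a staircase.

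| Number of policy parameters | Best guarantee on per-period regret |
|---|---|
| between $d$ and $d^3$ | $\epsilon\,(\kappa H)^{1/2}$ |
| between $d^3$ and $d^5$ | $\epsilon\,(\kappa H)^{1/4}$ |
| between $d^5$ and $d^7$ | $\epsilon\,(\kappa H)^{1/6}$ |
| $d^{\Theta(\log\kappa H)}$ | $\epsilon$ |

The upper bound (Theorem 3) holds for every feature map. It uses a deep residual policy whose layers contain products of $k$ features. The extra parameters supply, at every point, an ascent direction that barely touches states where the sign of the estimated advantage is unreliable.

The lower bound (Theorem 6) assumes no particular architecture and no bound on its derivatives. It produces a bad point at which the gradient is exactly zero. Under somewhat stronger conditions that point is a local maximum (Theorem 9). So with general features, no fixed polynomial number of parameters gives the horizon-free robustness of state aggregation.

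Like Russo's, this analysis concerns the optimization landscape. It does not address sampling error, the cost of an iteration, or which stationary point a given run reaches. The policy class in the upper bound is very deep and is designed for the proof.

**Further discussion of related work.** Bounds for local policy search typically multiply an approximation error by $\kappa H$ (Kakade and Langford, 2002; Scherrer and Geist, 2014; Bhandari and Russo, 2024). Agarwal et al. (2021) bound the regret of natural policy gradient by a transfer error. Relating it to on-policy error costs a factor $\sqrt{\kappa H}$, which is the first step of the staircase. They also analyze a log-barrier regularizer.

More recently, Chen, Šiška and Szpruch (2026) prove global convergence of entropy-regularized log-linear policies under exact realizability. DeWeese and Qu (2026) avoid mismatch coefficients by changing the objective and optimizing over all mixtures of a class of deterministic policies. Naskar et al. (2026) change the update so that it can leave stationary points. I know of no earlier result that trades the number of policy parameters against the amplification of approximation error.

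Other kinds of algorithm can avoid the amplification. With a simulator, Weisz et al. (2022) obtain per-period regret $\tilde O(\sqrt d\,\epsilon)$. Amortila, Cao and Krishnamurthy (2024) remove the effect of covariate shift in regression by ignoring points where candidate models nearly agree. Both act only where an estimated difference exceeds the error, and the ascent direction used here is a polynomial version of that idea. That higher moments weaken the dependence on distribution shift is familiar from Munos (2007).

The view of residual layers as functional gradient steps appears in Nitanda and Suzuki (2018). Bartlett, Evans and Long (2018) and Shamir (2018) study the landscapes of such networks. Lemma 5 also draws on the idea of fading memory (Boyd and Chua, 1985).

The lower bounds use moment matching, as in statistical query lower bounds (Feldman, 2011; Diakonikolas, Kane and Stewart, 2017), and the pattern matrix calculation of Sherstov (2011). Those tools make a gradient small. An additional step here makes it vanish, with the sharp exponent of $d$.

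## 2 Problem Formulation

Let $\mathcal X$ be a finite set of possible states and $\mathcal A$ a set of $A\ge2$ actions. An MDP has a state space $\mathcal S\subseteq\mathcal X$, rewards $|r(s,a)|\le1$, transition kernel $P$, discount factor $\gamma$ and initial distribution $\rho$. Write $H=1/(1-\gamma)$.

**Values and occupancies.** A policy $\pi$ has value functions $V_\pi$ and $Q_\pi$. Its occupancy measure and per-period reward are
$$\eta_\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\rho P_\pi^t,\qquad J(\pi)=(1-\gamma)\sum_s\rho(s)V_\pi(s).$$
Its *regret* is $J(\pi^*)-J(\pi)$, where $\pi^*$ is optimal. The MDP has *mismatch at most $\kappa$* if $\eta_{\pi^*}\le\kappa\rho$. Since $\eta_\pi\ge\rho/H$, this implies $\eta_{\pi^*}\le\kappa H\eta_\pi$ for every $\pi$.

**The objective.** For an action distribution $y$, let $\Omega(y)=\sum_a\log(Ay_a)\le0$. Given $\tau\ge0$, define $V^\tau_\pi$ and $J_\tau(\pi)$ by adding the bonus $\tau\Omega(\pi(s))$ to the reward in each period. Let $Q^\tau_\pi(s,a)=r(s,a)+\gamma\sum_{s'}P(s'|s,a)V^\tau_\pi(s')$. When $\tau=0$, terms containing $\tau$ are read as zero. Regret is always measured without the bonus.

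The performance difference lemma (Kakade and Langford, 2002) takes the form
$$J_\tau(\pi')-J_\tau(\pi)=\sum_s\eta_{\pi'}(s)\Big[\langle\pi'(s)-\pi(s),Q^\tau_\pi(s,\cdot)\rangle+\tau\Omega(\pi'(s))-\tau\Omega(\pi(s))\Big].\tag{1}$$
Hence the derivative of $J_\tau$ along a policy perturbation $v$ is
$$\sum_s\eta_\pi(s)\langle v(s),W_\pi(s,\cdot)\rangle,\qquad W_\pi(s,a):=Q^\tau_\pi(s,a)+\frac{\tau}{\pi(s,a)}.\tag{2}$$

## 3 Linear value approximation and the size of a policy class

A *value architecture* is a linear space $\mathcal Q$ of functions on $\mathcal X\times\mathcal A$, of dimension $d$. Let $\mathcal F=\{f\in\mathcal Q:\|f\|_\infty\le2H\}$.

**Definition 1 (Inherent approximation error).** For a policy $\pi$,
$$\epsilon(\pi)=\min_{f\in\mathcal F}\ \max_{s\in\mathcal S,\,a\in\mathcal A}|Q_\pi(s,a)-f(s,a)|.$$

When $\mathcal S=\mathcal X$, the norm bound in $\mathcal F$ is automatic. For state aggregation, the supremum of $\epsilon(\pi)$ over aggregated policies is $\epsilon_\phi/2$.

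**Definition 2.** A *policy class with $p$ parameters* is a map $\theta\mapsto\pi_\theta$ from a convex set $\Theta\subseteq\mathbb R^p$ to policies on $\mathcal X$. A parameter $\theta$ is *stationary* if
$$\langle\nabla_\theta J_\tau(\pi_\theta),\theta'-\theta\rangle\le0\quad\text{for all }\theta'\in\Theta.$$
The class is *regular* if $\Theta$ is compact, the map is continuously differentiable, all action probabilities are positive, and the class contains the uniform policy.

A neural network with smooth activations, a softmax output and weights confined to a ball around zero is regular.

For the main statement, take two actions, $\gamma\ge1/2$, $\kappa\ge3$ and $\epsilon\in(0,1]$. Take any $\tau>0$ small enough that
$$500\,\kappa H\tau\le\epsilon\qquad\text{and}\qquad 2\tau H\log(5H/\tau)\le\epsilon.\tag{3}$$
Define
$$\mathrm{Reg}(d,p)=\sup_{\mathcal Q}\ \inf_{\{\pi_\theta\}}\ \sup_{\text{MDP}}\ \sup_{\theta\text{ stationary}}\ \big[J(\pi^*)-J(\pi_\theta)\big].$$
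Here $\mathcal Q$ ranges over architectures of dimension at most $d$, on any $\mathcal X$. The policy class ranges over regular classes with at most $p$ parameters. The MDP ranges over those with discount factor $\gamma$, mismatch at most $\kappa$, and $\epsilon(\pi)\le\epsilon$ for every policy $\pi$.

**Theorem 1 (The trade-off).** Let $k\ge 1$ be odd and $k<\alpha<k+2$. Suppose $R:=(\kappa H)^{1/(k+1)}\ge20$ and $\epsilon\le1/(\kappa R)$. For all sufficiently large $d$,
$$\frac{\epsilon R}{1500}\le\mathrm{Reg}(d,d^\alpha)\le6\,\epsilon R.$$

**Corollary 2 (The cost of a horizon-free guarantee).** Fix $c_0\ge15$. Suppose $\epsilon\le1/(2000c_0\kappa)$, and that $d$ and $H$ are sufficiently large in terms of $c_0$. Let $p^*$ be the least $p$ with $\mathrm{Reg}(d,p)\le c_0\epsilon$.

1. If $d\ge H/\tau$, then $p^*=d^{\Theta(\log\kappa H)}$.
2. If $H\ge e^d$, then $p^*\ge e^{cd}$.

The constant $c>0$ and the implied constants depend only on $c_0$.

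Both statements follow from the nonasymptotic bounds of the next two sections. Appendix A gives the deduction.

## 4 Approximation via policy gradient with overparameterized policy classes

**Quality of stationary points.** The upper bound allows any number of actions. It needs only the value function of the stationary policy itself to be well approximated.

**Theorem 3.** Let $\mathcal Q$ have dimension $d$ and let $k$ be odd. Let $\tau\in(0,1]$ satisfy $\zeta:=\tau AH\log(5H/\tau)\le1$. There is a regular, infinitely differentiable policy class, depending only on $(\mathcal Q,k,\gamma,\tau)$, with at most
$$\binom{d+k}{k}\left(\frac{AH}{\tau}\right)^{ck}$$
parameters, where $c$ is a numerical constant, that has the following property. In every MDP with mismatch at most $\kappa$, every stationary point $\theta$ satisfies
$$J(\pi^*)-J(\pi_\theta)\le\left(1+\left[\tbinom A2\kappa H\right]^{1/(k+1)}\right)\big(2\epsilon(\pi_\theta)+3\zeta\big).$$

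The objective is smooth on a compact convex set, so the bound applies to every limit point of projected gradient ascent with a small stepsize (Beck, 2017). As $k\to\infty$ and $\tau\to0$, the bound tends to $4\epsilon(\pi_\theta)$. For state aggregation this recovers Russo's $2\epsilon_\phi$.

**The policy class.** Set
$$\lambda=\frac{\tau}{5AH},\qquad U=7AH,\qquad C=\frac{5A^3k^2U^k}{\lambda^2}.$$
Let $Y$ be the set of action distributions whose entries are all at least $\lambda$. For $f\in\mathcal F$, $x\in\mathcal X$ and a positive vector $y$, define
$$u_{ab}=f(x,a)+\frac\tau{y_a}-f(x,b)-\frac\tau{y_b},\qquad F_f(x,y)_a=\sum_bu_{ab}^k.$$
By (2), $u_{ab}$ estimates the gain from moving probability from $b$ to $a$. The vector field $F_f$ makes each such move at rate $u_{ab}^k$, which suppresses moves with a small estimated gain.

Let $\mathcal Z$ be the convex hull of $0$ and $\{F_f/C:f\in\mathcal F\}$. The field $F_f$ is a polynomial of degree at most $k$ in the coordinates of $f$. So $\mathcal Z$ is a compact subset of a space of dimension $D\le\binom{d+k}{k}$.

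For an integer $n\ge2$, put $h=n^{-3}$, $L=n^2$, $T=n^5$ and $N=T+L-1$. The parameter is $\theta=(z_1,\dots,z_T)\in\Theta:=\mathcal Z^T$, and we set $z_t=0$ for all other $t$. At state $x$, start from the uniform distribution $y_0$ and compute
$$y_j=y_{j-1}+h\,g_j(y_{j-1}),\qquad g_j(y)=\bar z_j(x,y)+\frac{y_0-y}{n},\qquad\bar z_j=\frac1L\sum_{t=j-L+1}^jz_t.$$
The output is $\pi_\theta(x)=y_N$. This is a residual network in which neighboring layers share weights and each layer leaks slightly toward $y_0$.

**Proof of Theorem 3.** We suppress $x$. In this section $\|\cdot\|$ is the $\ell_1$ norm or the matrix norm it induces, and $\mathsf D$ denotes differentiation in $y$. Note that $A\tau\le\zeta\le1$.

The first lemma uses the fact that mass-preserving monotone maps are nonexpansive (Crandall and Tartar, 1980), which we check directly.

**Lemma 4.** For all $z\in\mathcal Z$ and $y\in Y$, we have $y+z(y)\in Y$ and
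$$\|I+\mathsf Dz(y)\|\le1,\qquad\|z(y)\|\le1,\qquad\|\mathsf Dz(y)\|\le1,\qquad\|\mathsf D^2z(y)[v,v]\|\le\|v\|^2.$$

*Proof.* Each property holds for $z=0$ and is preserved by convex combinations, so take $z=F_f/C$. On $Y$,
$$|u_{ab}|\le U,\qquad|\mathsf Du_{ab}[v]|\le\frac U\lambda\|v\|,\qquad|\mathsf D^2u_{ab}[v,v]|\le\frac{2U}{\lambda^2}\|v\|^2.$$
Thus $F_f$ and its first two derivatives are bounded by $A^2U^k$, $A^2kU^k/\lambda$ and $2A^2k^2U^k/\lambda^2$. This gives the last three inequalities, and also $\|z\|\le\lambda/(5A)$.

Since $k$ is odd, the entries of $F_f$ sum to zero, and $\partial(F_f)_a/\partial y_b=ku_{ab}^{k-1}\tau/y_b^2\ge0$ for $b\ne a$. So $I+\mathsf Dz$ is nonnegative with unit column sums, and has norm one.

It remains to show $y_a+z(y)_a\ge\lambda$. This is clear if $y_a\ge\lambda+\lambda/(5A)$. Otherwise $\tau/y_a\ge5AH-H$, so $u_{ab}\ge-5H$ for every $b$. A most likely action $b$ has $\tau/y_b\le A\tau\le H$, so for that action $u_{ab}\ge5AH-6H\ge5(A-2)H$. Hence
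$$(F_f)_a\ge(5(A-2)H)^k-(A-2)(5H)^k\ge0.\qquad\blacksquare$$

Each $y_j$ is a convex combination of $y_{j-1}$, $y_{j-1}+\bar z_j(y_{j-1})$ and $y_0$, so it lies in $Y$. The parameter $\theta=0$ gives the uniform policy. The class is therefore regular and smooth.

The next lemma is the main step. At every parameter, including those on the boundary of $\Theta$, some feasible direction has nearly the effect of appending a new layer.

**Lemma 5 (Shifting the layers).** Fix $\theta\in\Theta$ and $z\in\mathcal Z$, and let $\theta'=(z_2,\dots,z_T,z)$. Let $hv_j$ be the derivative of $y_j$ in the direction $\theta'-\theta$. At every state,
$$\|v_N-z(y_N)\|\le13/n.$$

*Proof.* Let $M_j=I+h\,\mathsf Dg_j(y_{j-1})=(1-h-h/n)I+h(I+\mathsf D\bar z_j(y_{j-1}))$. Lemma 4 gives
$$\|M_j\|\le1-h/n,\qquad\|M_j-I\|\le2h,\qquad\|y_j-y_{j-1}\|\le2h.$$
Let $\Delta_j=\bar z_{j+1}-\bar z_j=(z_{j+1}-z_{j-L+1})/L$. For $1\le j\le N$, the averaged fields of $\theta'$ satisfy
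$$\bar z'_j-\bar z_j=\Delta_j-\frac{z_1}L\mathbf 1\{j<L\}+\frac zL\mathbf 1\{j\ge T\}.$$
By the chain rule, $v_0=0$ and $v_j=M_jv_{j-1}+(\bar z'_j-\bar z_j)(y_{j-1})$. Write $v_j=v^1_j+v^2_j+v^3_j$ according to the three forcing terms.

*The shift has almost no effect.* Put $c_j=g_{j+1}(y_j)=g_j(y_j)+\Delta_j(y_j)$. We have $y_j-y_{j-1}=hc_{j-1}$, and $\Delta_j$ is $(2/L)$-Lipschitz. Expanding around $y_{j-1}$ gives
$$\|c_j-M_jc_{j-1}-\Delta_j(y_{j-1})\|\le2h^2+4h/L.$$
So $c_j$ obeys the recursion for $v^1_j$ up to this error. Since $\|c_0\|\le1$,
$$\|v^1_N-c_N\|\le(1-h/n)^N+\frac nh\left(2h^2+\frac{4h}L\right)\le e^{-n}+\frac5n\le\frac6n.$$
Because $\bar z_{N+1}=0$, we have $c_N=(y_0-y_N)/n$. Thus $\|v^1_N\|\le8/n$.

*The deleted field is forgotten.* The second forcing has total norm at most one, and it is followed by $T$ contractions. So $\|v^2_N\|\le(1-h/n)^T\le1/n$.

*The inserted field reaches the output.* We have
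$$v^3_N=\frac1L\sum_{j=T}^NM_N\cdots M_{j+1}\,z(y_{j-1}).$$
In each of these $L$ terms, the matrix product is within $2hL$ of $I$, and $z(y_{j-1})$ is within $2hL$ of $z(y_N)$. So $\|v^3_N-z(y_N)\|\le4hL=4/n$. $\blacksquare$

*Proof of Theorem 3.* Take $n=\lceil13(k+1)CU/\tau^{k+1}\rceil$. The class has $n^5D$ parameters, which obeys the stated bound.

Let $\theta$ be stationary. Write $\pi=\pi_\theta$ and $\epsilon=\epsilon(\pi)$, and let $f\in\mathcal F$ attain this error. From now on, evaluate $u_{ab}$ and $F_f$ at $(s,\pi(s))$.

On $Y$ we have $|\Omega|\le A\log(5H/\tau)$, so $|Q^\tau_\pi-Q_\pi|\le\zeta$. It follows that $|W_\pi|\le H+1+5AH\le U$ and
$$W_\pi(s,a)-W_\pi(s,b)=u_{ab}+e_{ab},\qquad|e_{ab}|\le2\epsilon+2\zeta.$$
Apply stationarity to the direction in Lemma 5, with $z=F_f/C$. By (2),
$$\mathbb E_{\eta_\pi}\sum_{a<b}u_{ab}^k(u_{ab}+e_{ab})=\mathbb E_{\eta_\pi}\langle F_f,W_\pi\rangle\le\frac{13CU}n\le\frac{\zeta^{k+1}}{k+1}.$$
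Young's inequality gives $(k+1)u^k(u+e)\ge u^{k+1}-e^{k+1}$. Therefore
$$\mathbb E_{\eta_\pi}\sum_{a<b}u_{ab}^{k+1}\le\tbinom A2(2\epsilon+3\zeta)^{k+1}.$$
Using Jensen's inequality and then $\eta_{\pi^*}\le\kappa H\eta_\pi$,
$$\mathbb E_{\eta_{\pi^*}}\max_{a,b}|u_{ab}|\le\left[\tbinom A2\kappa H\right]^{1/(k+1)}(2\epsilon+3\zeta).$$
Finally, for every state $s$ and action $a$,
$$Q_\pi(s,a)-V_\pi(s)\le\sum_b\pi(s,b)\left(u_{ab}+\frac\tau{\pi(s,b)}+2\epsilon\right)\le\max_{b}|u_{ab}|+\zeta+2\epsilon.$$
Now apply (1), without the bonus, to $\pi'=\pi^*$. $\blacksquare$

## 5 Horizon dependent per-period regret under every small policy class

The lower bound uses a simple architecture. Let $\mathcal X=\{-1,1\}^m$ and $\mathcal A=\{0,1\}$. Let $\mathcal Q$ consist of the functions that are affine in $x$ for each action, so that $d=2m+2$.

**Theorem 6.** Let $k$ be odd, $\gamma\ge1/2$, $\kappa\ge3$ and $\tau\ge0$. Suppose $20\le R\le(\kappa H)^{1/(k+1)}$, $0<\epsilon\le1/R$, $p\ge1$, and
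$$m\ge R^2\,p^{1/(k+2)}\log(pR^{k+1}).\tag{4}$$
Consider any policy class with at most $p$ parameters. Let $\theta$ be any parameter at which it is differentiable and
$$\frac{500\tau}\epsilon\le\min_{x,a}\pi_\theta(x,a)\le R^{-(k+1)}.\tag{5}$$
Then there is an MDP with mismatch at most $\kappa$, and with $\epsilon(\pi)\le\epsilon$ for every policy $\pi$, in which
$$\nabla_\theta J_\tau(\pi_\theta)=0\qquad\text{and}\qquad J(\pi^*)-J(\pi_\theta)\ge\frac{\epsilon R}{1500}.$$

The theorem covers the unregularized objective and applies to ReLU networks. Condition (5) is mild. Appendix A shows that a regular class either meets it somewhere or contains no good policy for a two-state MDP.

In the construction, a few states have a large advantage and are rarely visited. Their contribution to the gradient is cancelled by small approximation errors at common states. The difficulty is to cancel all $p$ coordinates exactly.

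**A hidden linear function.** Below, $\mathbb E$ averages over uniform $x\in\mathcal X$. Choose $\ell$ disjoint blocks of $b=\lfloor m/\ell\rfloor$ coordinates. A random *key* selects a coordinate $i_j$ from each block $j$ and a sign $\sigma_j$, all independently and uniformly. Put $\tilde x_j=\sigma_jx_{i_j}$ and $\tilde x_I=\prod_{j\in I}\tilde x_j$. For each fixed $x$, the vector $\tilde x$ is uniform under the random key.

The next lemma is the pattern matrix calculation of Sherstov (2011).

**Lemma 7.** Let $\Phi=\sum_{|I|\ge j_0}\hat\Phi(I)\tilde x_I$, where $|\hat\Phi(I)|\le M$. For every function $v$ on $\mathcal X$, the mean of $(\mathbb E[\Phi v])^2$ over keys is at most $M^2b^{-j_0}\,\mathbb Ev^2$.

*Proof.* In terms of Fourier coefficients, $\mathbb E[\Phi v]=\sum_I\hat\Phi(I)\sigma_I\hat v(\{i_j:j\in I\})$, where $\sigma_I=\prod_{j\in I}\sigma_j$. Averaging the square over the signs removes the cross terms. A given set of coordinates can equal $\{i_j:j\in I\}$ for at most one $I$, and then it does so with probability $b^{-|I|}$. Parseval's identity finishes the proof. $\blacksquare$

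Set $\mu=8/R\le2/5$ and $\Lambda=(2/\mu)^k\ge5$.

**Lemma 8 (Exact cancellation).** Assume (4). Let $\mathcal V$ be a space of functions on $\mathcal X$ of dimension at most $p$, and let $x_0\in\mathcal X$. There are a linear function $t$ with $|t|\le1$ on $\mathcal X$, distributions $\rho_G$ and $\rho_B$ with supports $G$ and $B$, and a function $e$ with $|e|\le1$, such that

1. $|t|=1$ on $G$, and $|t|\le2\mu$ on $B$;
2. $|\langle x,x_0\rangle|\le\mu m$ on $G\cup B$;
3. $\mathbb E_{\rho_G}[tv]=4\Lambda\,\mathbb E_{\rho_B}[ev]$ for all $v\in\mathcal V$.

*Proof.* Take $\ell=\lceil2\mu^{-2}\log(pR^{k+1})\rceil$ and $\beta=2e^{-\ell\mu^2/2}$. Then $10\Lambda\beta p\le1$, and (4) gives $b\ge4p^{1/(k+2)}$. Define
$$t(x)=\frac1\ell\sum_j\tilde x_j,\qquad S=\{x:|t(x)|\le2\mu\},\qquad X'=\{x:|\langle x,x_0\rangle|\le\mu m\}.$$
For $s\in[-1,1]$, let $\varphi_s=\prod_j(1+s\tilde x_j)$. Under this density the $\tilde x_j$ are independent with mean $s$. Hoeffding's inequality gives
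$$\mathbb E[\varphi_s\mathbf 1_{S^c}]\le\beta\quad\text{for }|s|\le\mu,\qquad\mathbb E\,\mathbf 1_{X'^c}\le\beta.$$

*Step 1: match low moments.* Let $s_j=\mu\cos(j\pi/k)$ for $j=0,\dots,k$. Let $c_j$ be the Lagrange coefficients for which $\sum_jc_js_j^i=1$ for $i=0,\dots,k$. Their signs alternate, as do the values $\mathrm T_k(s_j/\mu)=(-1)^j$ of the Chebyshev polynomial. Hence
$$\sum_j|c_j|=\mathrm T_k(1/\mu)\le2^{k-1}\mu^{-k}=\Lambda/2.$$
Put
$$\Phi_G=\frac{\varphi_1-\varphi_{-1}}2,\qquad\Phi_B=\sum_jc_j\frac{\varphi_{s_j}-\varphi_{-s_j}}2,\qquad\Phi=\Phi_G-\Phi_B.$$
The coefficient of $\tilde x_I$ in $\Phi$ is zero for even $|I|$, and is $1-\sum_jc_js_j^{|I|}$ for odd $|I|$. So it vanishes for $|I|\le k+1$, and otherwise has magnitude at most $1+\Lambda\mu^k/2\le2^k$. Note also that $\Phi_G=2^{\ell-1}t\,\mathbf 1\{|t|=1\}$, so $\mathbb E|\Phi_G|=1$.

*Step 2: choose the key.* Let $\psi$ be a vector of functions forming an orthonormal basis of $\{v\mathbf 1_{X'}:v\in\mathcal V\}$. It does not depend on the key, and its Euclidean length satisfies $\mathbb E|\psi|^2\le p$. Consider the four quantities
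$$|\mathbb E[\Phi\psi]|^2,\qquad\mathbb E\big[|\Phi_B||\psi|\mathbf 1_{S^c}\big],\qquad\mathbb E\big[|\psi|^2\mathbf 1_{S^c}\big],\qquad\mathbb E\big[|\Phi_G|\mathbf 1_{X'^c}\big].$$
By Lemma 7, the mean of the first over keys is at most $4^kb^{-k-2}p\le1/16$. For the others, average over keys with $x$ fixed. Their means are at most $\Lambda\beta\sqrt p/2\le1/20$, $\beta p\le1/10$ and $\beta\le1/10$.

By Markov's inequality and a union bound, some key makes each quantity at most five times its mean. Fix that key. The four quantities are then at most $1$, $1/4$, $1/2$ and $1/2$.

*Step 3: remove the residual.* Let
$$\xi=\mathbb E[(\Phi_G-\Phi_B\mathbf 1_S)\psi],\qquad\Sigma=\mathbb E[\psi\psi^\top\mathbf 1_S].$$
Step 2 gives $|\xi|\le5/4$ and $\Sigma\succeq I/2$. The function $g=\psi^\top\Sigma^{-1}\xi\,\mathbf 1_S$ satisfies $\mathbb E[g\psi]=\xi$ and $\mathbb Eg^2=\xi^\top\Sigma^{-1}\xi\le4$.

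Let $B=S\cap X'$, which is nonempty since its complement has measure at most $2\beta$. Put $\nu=(\Phi_B+g)\mathbf 1_B$. Then
$$\mathbb E[\Phi_G\mathbf 1_{X'}v]=\mathbb E[\nu v]\quad\text{for all }v\in\mathcal V,\qquad\mathbb E|\nu|\le\Lambda/2+2\le\Lambda.$$
Let $Z=\mathbb E[|\Phi_G|\mathbf 1_{X'}]\ge1/2$, and let $\rho_G$ be uniform on $G=\{|t|=1\}\cap X'$. The left side above equals $Z\,\mathbb E_{\rho_G}[tv]$.

The numbers $2^{-m}|\nu(x)|/(4\Lambda Z)$ sum to at most $1/2$. So some distribution $\rho_B$ with support $B$ dominates them pointwise. Set $e=2^{-m}\nu/(4\Lambda Z\rho_B)$ on $B$. $\blacksquare$

**Example 1.** Write $\pi=\pi_\theta$, and let the minimum in (5) be attained at $(x_0,a_0)$. Apply Lemma 8 with $\mathcal V$ spanned by the partial derivatives $x\mapsto\partial_{\theta_i}\pi_\theta(x,1)$.

The state space is the disjoint union $\{x_0\}\cup G\cup B$. From $x_0$, action $a_0$ leads to a draw from $\rho_G$, and the other action leads to a draw from $\rho_B$. All other states return to $x_0$ under both actions. The initial distribution is
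$$\rho=\tfrac1\kappa\delta_{x_0}+\tfrac1\kappa\rho_G+\left(1-\tfrac2\kappa\right)\rho_B.$$
The occupancy measure of any policy $\pi'$ is a mixture of $\delta_{x_0}$, $\rho_G$ and $\rho_B$, so it is at most $\kappa\rho$. Its weights on the first two are
$$\eta_0=\frac{\gamma+(1-\gamma)/\kappa}{1+\gamma}\in\left[\tfrac13,\tfrac12\right]\qquad\text{and}\qquad\frac1{\kappa H}+\gamma\eta_0\,\pi'(x_0,a_0).\tag{6}$$
Under $\pi$, the weights on $\rho_G$ and $\rho_B$ thus satisfy $\eta_G\le2R^{-k-1}$ and $\eta_B\ge1/4$. Hence $\iota:=4\Lambda\eta_G/\eta_B\le\mu$.

Choose $\chi\in\{-1,1\}$ so that, for $x\sim\rho_G$, the policy $\pi$ plays the action $\mathbf 1\{\chi t(x)>0\}$ with probability at most $1/2$. Let $\Delta=\epsilon R/88$ and
$$w=\chi\Delta t\ \text{ on }G,\qquad w=-\chi\Delta\iota e\ \text{ on }B,\qquad w(x_0)=0.$$
The rewards at $x\ne x_0$ are
$$r(x,0)=0,\qquad r(x,1)=w(x)-\frac\tau{\pi(x,1)}+\frac\tau{\pi(x,0)}.$$
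The rewards at $x_0$ are
$$r(x_0,a)=-\frac\tau{\pi(x_0,a)}-\gamma\sum_xP(x|x_0,a)\big[\pi(x,1)r(x,1)+\tau\Omega(\pi(x))\big].$$

*Proof of Theorem 6.* Put $\upsilon=\epsilon/500\le\Delta/100$. By (5), both $\tau/\pi(x,a)$ and $-\tau\Omega(\pi(x))$ lie in $[0,\upsilon]$. So $|r|\le\Delta+3\upsilon\le2\Delta\le1/44$.

*The gradient vanishes.* The rewards were chosen so that $W_\pi(x,1)-W_\pi(x,0)=w(x)$ at every state. By (2) and Lemma 8, each partial derivative of $J_\tau$ has the form
$$\chi\Delta\big(\eta_G\mathbb E_{\rho_G}[tv]-\iota\eta_B\mathbb E_{\rho_B}[ev]\big)=0,\qquad v\in\mathcal V.$$

*Every policy has small approximation error.* Fix $\pi'$ and let $f_0(x,a)=\gamma V_{\pi'}(x_0)+a\chi\Delta t(x)$. For $x\ne x_0$ we have $Q_{\pi'}(x,a)=r(x,a)+\gamma V_{\pi'}(x_0)$, which is within $3\mu\Delta+\upsilon$ of $f_0(x,a)$.

At $x_0$, the difference $Q_{\pi'}(x_0,a)-\gamma V_{\pi'}(x_0)$ consists of two discounted expected rewards and the term $-\gamma(1-\gamma)V_{\pi'}(x_0)$. Each has magnitude at most $2\Delta$. So $q_a:=Q_{\pi'}(x_0,a)-f_0(x_0,a)$ satisfies $|q_a|\le7\Delta$.

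The function
$$f(x,a)=f_0(x,a)+q_a\frac{\langle x,x_0\rangle}{m}$$
is affine in $x$ and bounded by $2\Delta H+8\Delta$, so it belongs to $\mathcal F$. It is exact at $x_0$. On $G\cup B$ its error is at most $10\mu\Delta+\upsilon\le\epsilon$.

*The regret is large.* Let $\pi'$ play $a_0$ at $x_0$, play $\mathbf 1\{\chi t>0\}$ on $G$, and agree with $\pi$ on $B$. Apply (1) without the bonus.

By (6), $\pi'$ gives $G$ weight at least $1/6$. Its average advantage there is at least $\Delta/2-\upsilon$. At $x_0$, both values $Q_\pi(x_0,a)$ are within $\upsilon$ of $\gamma^2V_\pi(x_0)$, and $\eta_0\le1/2$. Therefore
$$J(\pi')-J(\pi)\ge\frac{\Delta/2-\upsilon}6-\upsilon\ge\frac\Delta{16}\ge\frac{\epsilon R}{1500}.\qquad\blacksquare$$

### Bad local maxima

One might hope that these points are saddles which a perturbation would escape. They need not be.

**Theorem 9.** In the setting of Theorem 6, let $\tau>0$ and suppose (4) holds with $p(p+3)/2$ in place of $p$. Suppose the class is twice continuously differentiable on a nonempty open set $O\subseteq\Theta$, on which
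$$\frac{500\tau}\epsilon<\min_a\pi_\theta(x,a)<\sqrt{\frac\tau{4\kappa H}}\qquad\text{for all }x.$$
Then for some $\theta\in O$, the conclusion of Theorem 6 holds with $\theta$ a local maximum of $J_\tau$.

For small $\tau$, a softmax network with an unconstrained output bias meets this condition when its other weights are small. The proof is in Appendix B.

## 6 What drives the trade-off? Products of features and the bonus.

### 6.1 Products of features

The feature dimension enters Theorem 3 only through $D$. A product of $k$ features contributes to $D$ only if all $k$ are active at a common state.

With state aggregation, features of different segments are never active together. So $D$ grows linearly with the number of segments for every $k$. With affine functions on the cube, products of distinct coordinates are orthogonal. Theorem 6 shows that no nonlinear parameterization can avoid paying for them.

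The staircase rises in steps of two because the useful direction must have the sign of the advantage, and even powers do not. In the lower bound, this appears as the antisymmetry of $\Phi$, which cancels one extra moment at no cost.

### 6.2 Why the bonus is needed

Without a bonus, a separate obstruction appears even when there is no approximation error and no distribution shift. The proof adapts Feldman's (2011) idea for hiding conjunctions from correlational queries.

**Theorem 10.** Fix $\alpha\ge1$ and any $\gamma$. Use the architecture of Section 5, with $m$ sufficiently large in terms of $\alpha$. Consider any continuously differentiable policy class with compact $\Theta$ and $p\le m^\alpha$ parameters. There is an MDP with mismatch $1$, and with $\epsilon(\pi)=0$ for all $\pi$, in which $J$ has a stationary point with regret at least $(\log m)^{-3\alpha-4}$.

For comparison, apply Theorem 3 with fixed $\gamma$, $k=1$ and $\tau=(\log m)^{-3\alpha-5}$. It guarantees a smaller regret in all such MDPs, using only $m\cdot\mathrm{polylog}(m)$ parameters.

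*Proof.* Let $\theta$ minimize $\mathbb E[\pi_\theta(x,1)]$ over $\Theta$. Let $\mathcal V$ be spanned by $\pi_\theta(\cdot,1)$ and its partial derivatives, and put $\bar p=p+1$. Write $\|v\|_1=\mathbb E|v|$.

By Auerbach's lemma, $\mathcal V$ has a basis $\{\psi_i\}$ with $\|\psi_i\|_1=1$ in which every coordinate of every $v\in\mathcal V$ has magnitude at most $\|v\|_1$. Let $\Psi=\sum_i|\psi_i|$ and $X'=\{\Psi\le8\bar p\}$. Then
$$|v|\le\Psi\|v\|_1,\qquad\mathbb E\,\mathbf 1_{X'^c}\le1/8,\qquad\mathbb E[\psi_i^2\mathbf 1_{X'}]\le8\bar p.$$

Take $k=\lceil3\alpha\rceil+1$ and $\ell=\max\{2k,\lceil\log_2(64\bar p)\rceil\}$. For large $m$, the block size satisfies $b^k\ge(6\bar p)^3$. Define
$$G=\{x:\tilde x=(1,\dots,1)\},\qquad\Phi=\sum_{|I|\ge k}\tilde x_I=2^\ell\mathbf 1_G-\sum_{|I|<k}\tilde x_I.$$
On $G$ we have $2^{\ell-1}\le\Phi\le2^\ell$, and elsewhere $|\Phi|\le\ell^k$.

By Lemma 7 and Markov's inequality with a factor of four, some key satisfies all of
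$$\mathbb E[\Psi\mathbf 1_G]\le\frac1{16},\qquad\sum_i\big|\mathbb E[\Phi\psi_i\mathbf 1_{X'}]\big|\le4\bar p\sqrt{8\bar p/b^k}\le1,\qquad2^\ell\,\mathbb E[\mathbf 1_G\mathbf 1_{X'^c}]\le\frac12.$$
Let $c=1/(2\ell^k)\le1/16$ and $\Phi'=c\Phi\mathbf 1_{X'}+\mathbf 1_G$. For $v\in\mathcal V$,
$$|\mathbb E[\Phi'v]|\le\tfrac18\|v\|_1\le\tfrac14\|v\mathbf 1_{G^c}\|_1.$$
By the Hahn–Banach theorem, some $g$ that vanishes on $G$ has $|g|\le1/4$ and $\mathbb E[gv]=\mathbb E[\Phi'v]$ on $\mathcal V$. Put $w=\Phi'-g-1$. Then
$$\mathbb E[wv]=-\mathbb Ev\qquad\text{for all }v\in\mathcal V.\tag{7}$$
Moreover, $w\ge0$ on $G$ and $w<0$ elsewhere, with $\mathbb E[w\mathbf 1_G]\ge c/4$ and $\mathbb E|w|\le2$.

Define the affine rewards
$$r(x,0)=0,\qquad r(x,1)=\frac{1-\ell+\sum_j\tilde x_j}{2\ell}.$$
The second is positive exactly on $G$, and its magnitude lies in $[1/(2\ell),1]$. So $w/r(\cdot,1)$ is nonnegative, and its mean $Z$ is at most $4\ell$.

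Let $\rho$ be proportional to $w/r(\cdot,1)$, and let every transition be a fresh draw from $\rho$. Then $\eta_\pi=\rho$ and $Q_\pi\in\mathcal F$ for all $\pi$, and
$$J(\pi)=\mathbb E[w\,\pi(\cdot,1)]/Z.$$
By (7) and the choice of $\theta$, this parameter is stationary and $J(\pi_\theta)\le0$. On the other hand,
$$J(\pi^*)=\frac{\mathbb E[w\mathbf 1_G]}Z\ge\frac1{32\ell^{k+1}}.$$
The claim follows because $\ell=O(\log m)$ and $k+1\le3\alpha+3$. $\blacksquare$

## 7 Conclusion

The robustness that policy gradient enjoys under state aggregation is available with any linear features, but it must be paid for with policy parameters. Each additional factor of $d^2$ lowers the exponent of $\kappa H$ by one step, and no regular policy class does better.

Three questions remain. First, Theorem 6 applies to standard neural networks, but it is unknown whether they attain the staircase. Second, the factor $(AH/\tau)^{ck}$ in Theorem 3 has not been optimized, and reducing it would matter when $d$ is moderate. Third, a bonus too large to satisfy (3) may give a different trade-off.

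## A Proofs of Theorem 1 and Corollary 2

Let $m=\lfloor d/2\rfloor-1$ and let $k$ be odd. Suppose $20\le R\le(\kappa H)^{1/(k+1)}$ and $\epsilon\le1/(\kappa R)$. We first show that (4) implies
$$\mathrm{Reg}(d,p)\ge\epsilon R/1500.\tag{8}$$
Take any regular class on the cube with at most $p$ parameters, and let $q(\theta)=\min_{x,a}\pi_\theta(x,a)$.

*Case 1: $q(\theta)\le1/(\kappa H)$ for some $\theta$.* The function $q$ is continuous on a convex set, and equals $1/2$ at the uniform policy. So it equals $1/(\kappa H)$ somewhere. That point satisfies (5), by (3), and Theorem 6 applies.

*Case 2: $q(\theta)>1/(\kappa H)$ for all $\theta$.* Use two states $x$ and $-x$, with $\rho$ uniform. The state $-x$ is absorbing with zero reward. At $x$, action 1 earns one and stays, while action 0 earns zero and moves to $-x$. The mismatch is at most 2, and affine interpolation between the two states gives $\epsilon(\pi)=0$ for all $\pi$. A policy that plays action 0 at $x$ with probability $q>1/(\kappa H)$ has regret
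$$\frac{q}{2(1-\gamma+\gamma q)}\ge\frac1{2(\kappa+1)}\ge\frac{\epsilon R}3.$$
This covers every policy in the class, including a maximizer of $J_\tau$, which is stationary. This proves (8).

*Proof of Theorem 1.* Since $\alpha<k+2$, condition (4) holds with $p=d^\alpha$ for large $d$, and (8) gives the lower bound. Since $\alpha>k$, the class in Theorem 3 has at most $d^\alpha$ parameters for large $d$. By (3), $\zeta\le\epsilon$. So its stationary points have regret at most $5(1+R)\epsilon\le6\epsilon R$. $\blacksquare$

*Proof of Corollary 2.* For the upper bound, take the least odd $k$ with $2^{k+1}\ge\kappa H$. Theorem 3 gives regret at most $15\epsilon$. When $d\ge H/\tau$, it uses $d^{O(k)}$ parameters.

For the lower bounds take $R=2000c_0$, so that the right side of (8) exceeds $c_0\epsilon$.

In part 1, take the largest odd $k$ with $R^{k+1}\le\kappa H$, and $p=d^{(k+2)/2}$. Since $d\ge H/\tau\ge\kappa H$, the right side of (4) is $O(\sqrt d\log^2d)$. So (4) holds for large $d$.

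In part 2, take the largest odd $k$ with $k+2\le m/(2R^2\log(2R))$, and $p=2^{k+2}$. Then (4) holds and $R^{k+1}\le e^d\le\kappa H$. $\blacksquare$

## B Proof of Theorem 9

For each $\mathcal S\subseteq\mathcal X$, the map $\theta\mapsto\pi_\theta|_{\mathcal S}$ has locally constant rank on a dense open subset of $O$. There are finitely many such $\mathcal S$, so we may choose $\theta\in O$ at which this holds for all of them.

Let $\bar q=\sqrt{\tau/(4\kappa H)}$. The hypothesis $500\tau/\epsilon<\bar q$ implies $\bar q<1/(\kappa H)$, so (5) holds.

Construct Example 1 with $\mathcal V$ spanned by the first and second partial derivatives of $\pi_\theta(\cdot,1)$. This space has dimension at most $p(p+3)/2$. All conclusions of Theorem 6 continue to hold.

Let $\theta'$ be near $\theta$. Write $\pi'=\pi_{\theta'}$, and on the state space of the example put
$$\delta(x)=\pi'(x,1)-\pi(x,1),\qquad\|\delta\|^2=\sum_x\eta_{\pi'}(x)\delta(x)^2.$$
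Since $\eta_{\pi'}\ge\rho/H$ and $\rho$ has full support, this norm is uniformly equivalent to the Euclidean norm.

Between $\pi(x)$ and $\pi'(x)$, the second derivative of $\tau\Omega$ in the probability of action 1 is at most $-\tau/\bar q^2=-4\kappa H$. So (1) gives
$$J_\tau(\pi')-J_\tau(\pi)\le\sum_x\eta_\pi w\delta+\sum_x(\eta_{\pi'}-\eta_\pi)w\delta-2\kappa H\|\delta\|^2.$$

By (6), the second sum is at most $\Delta|\delta(x_0)|\,(\mathbb E_{\rho_G}|\delta|+\mathbb E_{\rho_B}|\delta|)$. Each of the three mixture weights of $\eta_{\pi'}$ is at least $1/(\kappa H)$. So this sum is at most $2\Delta\kappa H\|\delta\|^2\le\kappa H\|\delta\|^2$.

As a function of $\theta'$, the first sum has zero value, gradient and Hessian at $\theta$, by the choice of $\mathcal V$. It is therefore $o(|\theta'-\theta|^2)$. It depends on $\theta'$ only through $\delta$. By the constant rank theorem, the same $\delta$ is produced by a parameter within distance $O(\|\delta\|)$ of $\theta$. So the first sum is $o(\|\delta\|^2)$.

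Altogether,
$$J_\tau(\pi')-J_\tau(\pi)\le-(\kappa H-o(1))\|\delta\|^2,$$
and $\theta$ is a local maximum. $\blacksquare$
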